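# Quantum State Tomography between Product SIC POMs and Joint SIC POMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal tomographic efficiency of $k$ parties who may use $g$ two-party operations on each copy of a state, in addition to local operations and classical communication. For every $\gamma_0<1/2$, all large $k$, and all $g\le\gamma_0k$, we identify an exactly optimal measurement for linear tomography. It consists of Bell measurements on $g$ random disjoint pairs and symmetric informationally complete (SIC) probability operator measurements (POMs) on the other parties. We then derive the minimax mean trace distance over all adaptive schemes, including its leading constant. Its exponential rate runs continuously from that of the product SIC POM to that of the joint SIC POM. Finally, we find the optimal rate for any finite collection of noisy few-party devices. A single inequality per device decides whether the product SIC POM remains exactly optimal or is beaten exponentially.

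## I. Introduction

The cost of quantum state tomography is the number of copies needed to reach a given accuracy, and it depends on the measurements at hand. Consider $k$ parties of dimension $q$ each, with total dimension $d=q^k$. Scott [1] showed that SIC POMs are optimal for linear tomography when joint measurements are available. Zhu and Englert [2] proved that product SIC POMs are optimal among product measurements, and that their mean squared error (MSE) is exponentially larger. They also proposed the random-matrix approximation $\mathcal E_{\rm tr}\approx\frac4{3\pi}\sqrt{d\,\mathcal E_{\rm M}}$, which relates the mean trace distance to the MSE.

For qubits, these two extremes have since been studied beyond linear tomography. Joint measurements on single copies require $\Theta(8^k/\varepsilon^2)$ copies to reach trace distance $\varepsilon$, even with adaptivity [3]. With single-qubit measurements, $O(10^k/\varepsilon^2)$ copies suffice [4] and $\Omega(10^k/(\sqrt k\,\varepsilon^2))$ are necessary [5]. A random-matrix treatment of Pauli tomography appears in Ref. [6].

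Between the extremes, the known results concern particular schemes. Cho and Kim [7] reach $O(8^k/\varepsilon^2)$ with blocks of logarithmic size; see also Ref. [8]. Products of 2-designs on fixed blocks are analyzed in Ref. [9]. The measurement closest to ours is due to Ippoliti [10], who used locally randomized Bell measurements on prescribed pairs to estimate selected Pauli operators. These works do not determine the best use of a limited number of entangling operations.

In this article we solve that problem. Call a joint operation of two parties a *link*, and allow at most $g=\gamma k$ links on every copy. Put

$$
a=q-1,\qquad b=q^2-1,\qquad
B(\gamma)=\max_{y>0}\frac{(1+by)^2}{(1+ay^2)^{1-2\gamma}(1+by^4)^{\gamma}} .\tag{1}
$$

First, we extend the optimality theorem of Ref. [2] from $g=0$ to every link density below $1/2$, for large $k$ (Theorem 1). The links are best spent on disjoint random pairs. Larger entangled blocks, ancillas, and classical communication bring no further gain.

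Second, we show that the optimal number of copies for mean trace distance $\varepsilon$, over all adaptive schemes, is asymptotic to

$$
\frac{16}{9\pi^2}\,\frac{v}{\sqrt{2v-1}}\,\frac{B(\gamma)^k}{\varepsilon^2}
$$

as $k\to\infty$ and $\varepsilon\to0$, with an explicit $v=v(\gamma)$ (Theorem 2). The base falls from the product value $B(0)=q(q^2+q-1)$ to the joint value $B(1/2)=q^3$. For qubits it is $10$, $9.19$, $8.37$, $8.04$ at $\gamma=0$, $0.1$, $0.25$, $0.4$.

Third, we obtain the corresponding base for arbitrary imperfect devices (Theorem 3).

Throughout, copies are measured one at a time. As in Ref. [2], estimators are Hermitian with unit trace but need not be positive. Our lower bounds therefore also cover positive estimators, while passing to a nearest state at most doubles the trace distance in our upper bounds.

Section II introduces the measurements and their weight distributions. Section III develops the random-matrix tools. Section IV proves the first two theorems, Sec. V treats imperfect devices, and Sec. VI is a summary.

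## II. Setting the stage

### A. Linear state tomography

We write tr for the trace of operators, Tr for that of superoperators, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt (HS) norm. The error measures are $\mathcal E_{\rm M}=\mathrm E\|\hat\rho-\rho\|_2^2$ and $\mathcal E_{\rm tr}=\frac12\mathrm E\,{\rm tr}|\hat\rho-\rho|$. The dimension $q\ge2$ is fixed, and $c,C$ denote positive constants independent of $k$.

A POM $\{\Pi_j\}$ has normalized outcomes $\omega_j=\Pi_j/{\rm tr}\,\Pi_j$ and frame superoperator

$$
\mathcal F=\sum_j{\rm tr}(\Pi_j)\,|\omega_j\rangle\!\rangle\langle\!\langle\omega_j| .
$$

Random settings are recorded as part of the outcome, so that randomization averages the frame superoperators.

If $\mathcal F$ is invertible, the canonical estimator is the average of $\Theta_j=\mathcal F^{-1}\omega_j$ over the $N$ observed outcomes. With $p_j={\rm tr}(\rho\Pi_j)$,

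$$
N\mathcal E_{\rm M}(\rho)=\sum_jp_j\|\Theta_j\|_2^2-{\rm tr}\rho^2 .\tag{2}
$$

The average of Eq. (2) over the unitary orbit of $\rho$ is ${\rm Tr}(\mathcal F^{-1})/d-{\rm tr}\rho^2$, and no other reconstruction operators give a smaller average [1]. Optimality for linear tomography, in the sense of Refs. [1, 2], thus means minimizing ${\rm Tr}\,\mathcal F^{-1}$.

### B. Weight distributions and certificates

For a set $S$ of parties, let $\mathcal P_S$ project onto the span of the product operators whose factors are traceless in $S$ and the identity elsewhere. The projector $\mathcal P_w=\sum_{|S|=w}\mathcal P_S$ has rank $n_w=\binom kwb^w$.

For a pure-state projector $\psi$, the numbers $\|\mathcal P_S\psi\|_2^2$ sum to one and define a random set $S$. Let $\mu_\psi$ be the law of $|S|$. This is the normalized Shor–Laflamme weight distribution [11]. Tensor products of states give convolutions of laws. If $\psi_i$ is the reduced state of party $i$, then

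$$
\Pr(i\notin S)={\rm tr}[({\rm tr}_i\psi)^2]/q={\rm tr}(\psi_i^2)/q\ge q^{-2}.\tag{3}
$$

Call $\mathcal G=\sum_wG_w\mathcal P_w>0$ a *certificate of value* $T={\rm Tr}\,\mathcal G$ for a class of POMs if

$$
{\rm Tr}(\mathcal G^2\mathcal F)=\sum_j{\rm tr}(\Pi_j)\|\mathcal G\omega_j\|_2^2\le T\tag{4}
$$

throughout the class. The Cauchy–Schwarz inequality then gives ${\rm Tr}\,\mathcal F^{-1}\ge T$. This is the standard duality of optimal experimental design [12]. If the left side of Eq. (4) is instead bounded by $L$, a multiple of $\mathcal G$ is a certificate of value $({\rm Tr}\,\mathcal G)^2/L$.

### C. Measurements with few links

A pure state is a *$g$-link state* if it factorizes over some partition of the parties into at least $k-g$ blocks. A *$g$-link POM* is one whose outcomes are nonnegative combinations of such states. The partition may vary from term to term.

This class contains every measurement built from local operations, classical communication, and at most $g$ two-party operations. These operations may be chosen adaptively and may act on arbitrary local ancillas. Indeed, on each branch of such a protocol, the outcome factorizes over the connected components of the graph of links, and there are at least $k-g$ components.

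Let $\mathsf S$ be the law on $\{0,1\}$ with $\mathsf S(0)=1/q$. Let $\mathsf P$ be the law on $\{0,2\}$ with $\mathsf P(0)=1/q^2$. They are the weight distributions of a single party and of a maximally entangled pair. For $s=k-2g\ge0$, define

$$
\mu=\mathsf P^{*g}*\mathsf S^{*s},\qquad
\mu'=\mathsf P^{*(g-1)}*(\delta_1*\mathsf S)*\mathsf S^{*s}\quad(g\ge1),
$$

where $\delta_l$ is the point mass at $l$. Write $\nu\preceq\nu'$ if $\mathrm E_\nu f\le\mathrm E_{\nu'}f$ for every nondecreasing convex $f$. This order is preserved by mixtures and convolutions.

**Lemma 1.** *Let $1\le g\le k/2$. Then $\mu'\preceq\mu$, and every $g$-link state satisfies*

$$
\mu_\psi=t\mu+(1-t)\nu
$$

*for some $t\in[0,1]$ and some law $\nu\preceq\mu'$ on $\{0,\dots,k\}$. One can take $t<1$ unless $\psi$ is a product of $g$ maximally entangled pairs and $s$ single-party states.*

*Proof.* A convex function lies below its chords. Hence every law on $\{0,1,2\}$ with mean at most $2(1-q^{-2})$ is $\preceq\mathsf P$. In particular,

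$$
\mathsf S*\mathsf S\preceq\delta_1*\mathsf S\preceq\mathsf P ,
$$

which gives $\mu'\preceq\mu$. By Eq. (3), the same observation applies to the weight carried by any two parties of a block. A block of size $l\ge2$ therefore has law $\preceq\mathsf P*\delta_{l-2}$.

Merge blocks until there are exactly $k-g$, and suppose that $r$ of them have size at least two. Their sizes satisfy $\sum(l-1)=g$, so

$$
\mu_\psi\preceq\mathsf P^{*r}*(\delta_1*\mathsf S)^{*(g-r)}*\mathsf S^{*s}.
$$

If $r<g$, the right side is $\preceq\mu'$, and we take $t=0$.

If $r=g$, all these blocks are pairs. The law of a pair has mass $q^{-2}$ at zero and, by Eq. (3), is affine in the purity of its reduced state. It is thus a mixture of $\mathsf P$ and $\mathsf S*\mathsf S$, and it equals $\mathsf P$ only at maximal entanglement. Expanding the convolution gives $\mu$ together with terms that are $\preceq\mu'$. ∎

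For $g=0$ we simply have $\mu_\psi=\mu$.

## III. Random matrix theory and the mean trace distance

In this section we give two rigorous counterparts of the approximation in Ref. [2]. The first is an inequality for Gaussian matrices with anisotropic covariance. The second turns a certificate into a lower bound for all adaptive schemes. We put $\tau={\rm tr}/d$.

### A. Gaussian matrices

**Lemma 2.** *Consider a sequence of centered Gaussian Hermitian matrices $X$ with covariance superoperators $\mathcal C$. Suppose that $\sigma^2=\mathrm E\,\tau X^2$ is bounded and $\|\mathcal C\|\to0$. Then*

$$
\mathrm E\,\tau|X|\le\frac{8\sigma}{3\pi}+o(1).
$$

*Equality holds up to $o(1)$ if the law of $X$ is invariant under conjugation by local unitaries.*

*Proof.* We use the resolvent method of Ref. [13]. Passing to subsequences, we may assume that $\sigma$ converges. Let $E_\alpha$ be an orthonormal Hermitian eigenbasis of $\mathcal C$, with eigenvalues $c_\alpha$. For fixed $t>0$, put

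$$
\eta(Y)=\sum_\alpha c_\alpha E_\alpha YE_\alpha,\qquad R=(t-\mathrm iX)^{-1},\qquad M=\mathrm ER .
$$

By the symmetry $X\to-X$, we have $M=\mathrm E[t(t^2+X^2)^{-1}]$, so $0<M\le1/t$. Gaussian integration by parts gives $tM+\mathrm E[\eta(R)R]=1$.

The superoperator $\eta$ has squared HS norm $\sum c_\alpha^2\le\|\mathcal C\|d\sigma^2$, and the map $Y\mapsto RYR$ has norm at most $t^{-2}$. The Gaussian Poincaré inequality therefore gives

$$
\mathrm E\|\eta(R-M)\|_2^2\le\sum_\alpha c_\alpha\,\mathrm E\|\eta(RE_\alpha R)\|_2^2\le\|\mathcal C\|^2d\sigma^2t^{-4}.
$$

Hence $\eta(M)M=1-tM$, up to an error of HS norm $o(\sqrt d)$.

Let $m_i$ be the eigenvalues of $M$, and put $m=\tau M$ and $u=1-tm$. In an eigenbasis of $M$, the numbers $s_{ij}=\mathrm E|X_{ij}|^2/d$ are symmetric and sum to $\sigma^2$. We obtain

$$
\sum s_{ij}m_im_j=u+o(1),
$$

$$
\sum s_{ij}(m_im_j)^{3/2}\le\sum s_{ij}m_i^2m_j=m-t\,\tau M^2+o(1)\le mu+o(1).
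$$

Hölder's inequality now yields $u^3\le\sigma^2m^2u^2+o(1)$. Consequently $u\le u_\sigma(t)+o(1)$, where $u_\sigma(t)$ is the root in $[0,1]$ of $t^2u=\sigma^2(1-u)^2$. In the invariant case, $M$ is a multiple of the identity by Schur's lemma. Then $u=\sigma^2m^2+o(1)$, and so $u=u_\sigma(t)+o(1)$.

Finally,

$$
u(t)=\mathrm E\,\tau\frac{X^2}{t^2+X^2}\le\min(1,\sigma^2/t^2),\qquad
\mathrm E\,\tau|X|=\frac2\pi\int_0^\infty u(t)\,\mathrm dt .\tag{5}
$$

The claim follows by dominated convergence, because $\int_0^\infty u_\sigma\,\mathrm dt=\sigma\int_0^1(1-u)u^{-1/2}\mathrm du=4\sigma/3$. ∎

### B. Adaptive schemes

An adaptive scheme chooses the POM for each copy from a given class, depending on the earlier outcomes, and then applies an arbitrary estimator. Let $\mathcal R_N$ be the infimum of $\sup_\rho\mathcal E_{\rm tr}(\rho)$ over these schemes.

**Lemma 3.** *Suppose that for each $k$ the class has a certificate $\mathcal G$ of value $T$ with $d\|\mathcal G\|/T\le e^{-ck}$. If $k\to\infty$ and $N/T\to\infty$, then*

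$$
\mathcal R_N\ge\Bigl(\frac4{3\pi}-o(1)\Bigr)\sqrt{T/N}.
$$

We use four published results. In (ii) and (iii), $\Gamma$ is a centered Gaussian measure and $\mathcal B$ is a symmetric convex body.

(i) A centered Gaussian Hermitian matrix with covariance $\mathcal C$ and $\|\mathrm EX^2\|\le\kappa$ satisfies $\mathrm E\|X\|\le2\sqrt\kappa+C(\kappa\|\mathcal C\|)^{1/4}(\ln d)^{3/4}$ [14].

(ii) For convex $f$, one has $\int_{\mathcal B}f\,\mathrm d\Gamma\le\Gamma(\mathcal B)\int f\,\mathrm d\Gamma$ [15].

(iii) Under the standard Gaussian measure conditioned on $\mathcal B$, every smooth even $f$ satisfies ${\rm Var}f\le\frac12\mathrm E|\nabla f|^2$ [16].

(iv) Let $e^{-V}$ be a probability density with $\nabla^2V\ge\ell^{-2}$, and let $\Phi$ be the standard normal distribution function. The $\ell$-neighborhood of a set of probability $\Phi(x)$ has probability at least $\Phi(x+1)$ [17].

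Let $\Gamma_{\mathcal H}$ denote the centered Gaussian measure with covariance $\mathcal H^{-1}$. Facts (ii) and (iii) imply that

$$
\mathcal H\mapsto\ln\Gamma_{\mathcal H}(\mathcal B)\quad\text{is concave.}\tag{6}
$$

Indeed, after a linear change of variables we may take $\mathcal H$ to be the identity. The second derivative in a symmetric direction $Q$ is then

$$
-\tfrac12{\rm Tr}\,Q^2+\tfrac14{\rm Var}(x^{\mathsf T}Qx\mid\mathcal B)
\le-\tfrac12{\rm Tr}\,Q^2+\tfrac12\mathrm E(|Qx|^2\mid\mathcal B)\le0 .
$$

*Proof of Lemma 3.* We bound a Bayes risk. Priors that favor high weights, with positivity ensured by bounds such as (i), were used in Ref. [5].

*The prior.* Put $h=\sqrt{T/N}$ and $\rho_X=(1+hX)/d$ with $X$ traceless. Superoperators acting on $X$ are compressed to the traceless space. Fix $\kappa>0$, and let $X$ be Gaussian with covariance $\mathcal C_0=\kappa d\,\mathcal G/T$.

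By local unitary invariance, $\mathrm EX^2$ is a multiple of the identity, and it is at most $\kappa$. By (i) and the Poincaré inequality, $\|X\|\le3\sqrt\kappa$ with probability $1-o(1)$. Our prior is this law conditioned on

$$
\mathcal K=\{\|X\|\le6\sqrt\kappa\}.
$$

Since $r=6h\sqrt\kappa\to0$, the prior is supported on states for large $k$.

*The posterior.* A record $\omega_1,\dots,\omega_N$ of normalized outcomes has likelihood proportional to $\prod_i[1+h\,{\rm tr}(X\omega_i)]$. Extend $\ln(1+x)$ beyond $[-r,r]$ by its second-order Taylor polynomials at the endpoints. The posterior is then the conditioning on $\mathcal K$ of a probability measure $\beta$ with density $e^{-V}$ on the whole traceless space, where

$$
\mathcal C_0^{-1}\le\nabla^2V\le\mathcal H:=\mathcal C_0^{-1}+\frac{h^2}{(1-r)^2}\sum_i|\omega_i\rangle\!\rangle\langle\!\langle\omega_i| .
$$

Call a record *good* if its posterior gives $\mathcal K/2$ probability at least $1/2$. By Markov's inequality, records are good with probability $1-o(1)$.

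For a good record, write $\beta(\mathcal K/2)=\Phi(x)$. The set $\mathcal K$ contains the HS neighborhood of $\mathcal K/2$ of radius $\|\mathcal C_0\|^{1/2}$. Hence (iv) gives

$$
\Phi(x+1)\le\beta(\mathcal K)\le2\Phi(x).
$$

The ratio $\Phi(x+1)/\Phi(x)$ is decreasing and exceeds 2 at $x=-1$. Thus $x>-1$, and $\beta(\mathcal K)\ge1/2$.

Let $\hat X$ be the estimate, and let $\mathcal B$ be a trace-norm ball centered at zero. Under $\beta$, the density of $X-\hat X$ with respect to $\Gamma_{\mathcal H}$ is the exponential of a convex function, and so is convex. By (ii), $\beta(\hat X+\mathcal B)\le\Gamma_{\mathcal H}(\mathcal B)$.

Let $\bar{\mathcal H}$ be the average of $\mathcal H$ over local unitaries. Since $\mathcal B$ is invariant, Eq. (6) shows that for good records

$$
\Pr(X\in\hat X+\mathcal B\mid\text{record})\le2\Gamma_{\bar{\mathcal H}}(\mathcal B).\tag{7}
$$

*The risk.* Put $\sigma^2={\rm Tr}(\bar{\mathcal H}^{-1})/d$. Since $\bar{\mathcal H}^{-1}\le\mathcal C_0$, we have $\sigma^2\le\kappa$. By Lemma 2 and the Poincaré inequality, $\tau|X|-8\sigma/(3\pi)$ tends to zero in probability under $\Gamma_{\bar{\mathcal H}}$. This holds along every sequence of records, and hence uniformly. Equation (7) therefore gives

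$$
\mathrm E\,\tau|\hat X-X|\ge\frac8{3\pi}\mathrm E\sigma-o(1).
$$

The Cauchy–Schwarz inequality and the invariance of $\mathcal G$ yield

$$
\sigma^2\ge\frac{(T-G_0)^2}{d\,{\rm Tr}(\mathcal G^2\mathcal H)}
\ge\frac{1-o(1)}{\kappa^{-1}+(1-r)^{-2}J},\qquad
J=\frac d{NT}\sum_i\|\mathcal G\omega_i\|_2^2 .
$$

Given $X$ and the past, an outcome $\Pi_j$ has probability at most $(1+r){\rm tr}(\Pi_j)/d$. Thus $\mathrm EJ\le1+r$ by Eq. (4), and Jensen's inequality gives $\mathrm E\sigma\ge(1+\kappa^{-1})^{-1/2}-o(1)$. The trace distance equals $\frac h2\tau|\hat X-X|$. Letting $\kappa\to\infty$ after $k\to\infty$ completes the proof. ∎

## IV. Paired SIC POMs

We now construct the optimal $g$-link measurement. After stating the results, we compute its efficiency, prove its optimality, and derive its mean trace distance.

Let $2g<k$, and choose $g$ disjoint pairs of parties uniformly at random. The members of each pair apply independent random unitaries from a unitary 2-design and are then measured in a generalized Bell basis. Every other party performs a SIC POM. We call this the *paired SIC POM*. Any rank-one POM given by a 2-design may replace the local SIC POM. Finite designs exist in all dimensions [18], so we do not assume the existence of SIC POMs.

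By Schur's lemma and permutation symmetry, $\mathcal F$ is a linear combination of the $\mathcal P_w$. Every outcome has weight distribution $\mu$, so ${\rm Tr}(\mathcal P_w\mathcal F)=d\mu(w)=:A_w$, where

$$
A(z)=\sum_wA_wz^w=(1+az)^{s}(1+bz^2)^g .
$$

In this section we put

$$
\mathcal G=\mathcal F^{-1},\qquad G_w=\frac{n_w}{A_w},\qquad T={\rm Tr}\,\mathcal G=\sum_{w=0}^k\frac{n_w^2}{A_w}.\tag{8}
$$

Every outcome satisfies $\|\Theta_j\|_2^2=\mathrm E_\mu G_w^2=T/d$. Therefore $N\mathcal E_{\rm M}(\rho)=T/d-{\rm tr}\rho^2$ for every state.

**Theorem 1.** *Fix $\gamma_0<1/2$. There is $k_0$ such that, for $k\ge k_0$ and $g\le\gamma_0k$, the paired SIC POM minimizes the average MSE of linear tomography among all $g$-link POMs. Every normalized outcome of a minimizer is a product of $g$ maximally entangled pairs and $k-2g$ pure single-party states. Moreover, uniformly in $\gamma=g/k\le\gamma_0$,*

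$$
T=(1+o(1))\frac v{\sqrt{2v-1}}B(\gamma)^k,\qquad
v=\frac{(1+by)^2}{by}\left[\frac{(1-2\gamma)ay^2}{(1+ay^2)^2}+\frac{4\gamma by^4}{(1+by^4)^2}\right],\tag{9}
$$

*where $y$ is the unique maximizer in Eq. (1).*

**Theorem 2.** *Let $k\to\infty$, $g\le\gamma_0k$, and $N/T\to\infty$. For adaptive schemes made of $g$-link POMs,*

$$
\mathcal R_N=\Bigl(\frac4{3\pi}+o(1)\Bigr)\sqrt{T/N}.
$$

*The paired SIC POM with the canonical estimator attains this value.*

By compactness, it suffices to prove both theorems along sequences for which $g/k$ converges to a limit below $1/2$. We fix such a sequence and write $B=B(g/k)$.

### A. Tomographic efficiency

Let $\phi(y)$ be the logarithm of the fraction in Eq. (1). It extends continuously to $(\gamma,y)\in[0,\frac12]\times[0,\infty]$, and

$$
\frac{1+by}2\,\phi'(y)=(1-2\gamma)\frac{b-ay}{1+ay^2}-2\gamma\frac{b(y^3-1)}{1+by^4}.
$$

This is positive for $y\le1$ and negative for $y>q+1$. On $(1,q+1)$, consider the ratio of the second fraction to the first. The derivative of its logarithm with respect to $\ln y$ is

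$$
\frac{3y^3}{y^3-1}+\frac{2ay^2}{1+ay^2}-\frac{4by^4}{1+by^4}+\frac{ay}{b-ay}>3+1-4=0 .
$$

Hence $\phi$ has a unique maximizer $y_*\in(1,q+1]$, and $\phi''(y_*)<0$. In particular, $B>e^{\phi(1)}=q^3$. The Cauchy–Schwarz inequality gives $T\ge(\sum_w n_wy^w)^2/A(y^2)$ for every $y$, so

$$
T\ge B^k\ge e^{ck}d^3.\tag{10}
$$

Let $m(z)$ and $V(z)$ be the mean and variance of the tilted law $A_wz^w/A(z)$. Define $z_w\in[0,\infty]$ by $m(z_w)=w$, and put

$$
U_w=\inf_{z>0}A(z)z^{-w}=A(z_w)z_w^{-w},
$$

with limits understood at $w=0,k$. Then

$$
k^{-C}U_w\le A_w\le U_w .\tag{11}
$$

For the lower bound, write $A_w=\sum_j\binom gjb^j\binom s{w-2j}a^{w-2j}$. Keep one nonzero term with $j$ adjacent to its tilted mean, which is possible because $s\ge2$. By Stirling's formula, the logarithm of this term is $\ln U_w+O(\ln k)$.

We now use the bound $n_w\le(1+by)^ky^{-w}$ in two ways:

$$
n_w^2/U_w\le e^{k\phi(\sqrt{z_w})},\qquad\text{and}\qquad G_w\le k^Cd\quad\text{if }z_w\le1 .\tag{12}
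$$

The first follows by taking $y=\sqrt{z_w}$. The second follows by taking $y=z_w$, because $1+bz\le q(1+az)$ for $z\le1$ and $(1+bz)^2\le q^2(1+bz^2)$.

For $z_w\ge1$, the choice $y=\sqrt{z_w}$ also gives $G_w\le k^Ce^{k\phi(y)}y^w/(1+by)^k\le k^CB^kb^{-k}$. Together with Eqs. (10) and (12), this shows that

$$
\|\mathcal G\|\le k^CTb^{-k}.\tag{13}
$$

Put $w_*=m(y_*^2)$. For every fixed $\delta>0$, all large $k$, and every law $\nu\preceq\mu$, we claim that

$$
d\,G_w^2\,\nu([w,\infty))\le e^{-ck}T\qquad\text{if }|w-w_*|\ge\delta k/2 .\tag{14}
$$

If $z_w\le1$, this follows from Eqs. (10) and (12). If $z_w\ge1$, note that $x\mapsto z^x$ is nondecreasing and convex for $z\ge1$, so Markov's inequality gives $d\,\nu([w,\infty))\le U_w$. By Eqs. (11) and (12), the left side of Eq. (14) is then at most $k^Ce^{k\phi(\sqrt{z_w})}$. This proves the claim, because $\sqrt{z_w}$ stays away from $y_*$.

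For $z$ in a compact subset of $(0,\infty)$, the tilted law is that of a sum of independent bounded variables, of which at least $ck$ are nondegenerate Bernoulli variables. Its characteristic function is bounded in modulus by $e^{-ck\theta^2}$ on $[-\pi,\pi]$. Fourier inversion therefore gives the local limit theorem

$$
\sqrt{2\pi V(z)}\,\frac{A_wz^w}{A(z)}=e^{-(w-m(z))^2/2V(z)}+o(1),\tag{15}
$$

uniformly in $w$ and $z$. The same holds for the tilts of $n_w$ and of $\mu'$.

To prove Eq. (9), write

$$
\frac T{B^k}=\sum_w\frac{\tilde n_w^2}{\tilde A_w},\qquad
\tilde n_w=\frac{n_wy_*^w}{(1+by_*)^k},\qquad
\tilde A_w=\frac{A_wy_*^{2w}}{A(y_*^2)} .
$$

The condition $\phi'(y_*)=0$ says that both laws have mean $w_*$. The variance of $\tilde A$ is $v$ times that of $\tilde n$, and $\phi''(y_*)<0$ says that $v>1/2$.

By Eq. (14) with $\nu=\mu$, the terms with $|w-w_*|>\delta k$ are negligible. For small $\delta$, Eq. (15) at $z_w$ and its analogue for $n_w$ at $\sqrt{z_w}$ bound each remaining term by

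$$
Ck^{-1/2}e^{k[\phi(\sqrt{z_w})-\phi(y_*)]}\le Ck^{-1/2}e^{-c(w-w_*)^2/k}.
$$

Dominated convergence and the local limit theorem now give

$$
\frac T{B^k}=\sqrt{\frac v{2\pi}}\int e^{-x^2+x^2/2v}\,\mathrm dx+o(1)=\frac v{\sqrt{2v-1}}+o(1).
$$

### B. Optimality

We show that every $g$-link state satisfies

$$
\|\mathcal G\psi\|_2^2=\mathrm E_{\mu_\psi}G_w^2\le T/d.\tag{16}
$$

For $g=0$ this is an equality, so let $g\ge1$. If the sequence $G_w^2$ were increasing and convex, Lemma 1 would give Eq. (16) at once. This need not hold for all $w$, but it does hold for the weights that matter.

For $w/k$ bounded away from 0 and 1, Eq. (15) gives

$$
\frac{A_{w+1}}{A_w}=\frac1{z_w}+o(1),\qquad
\frac{\mu'(w)}{\mu(w)}=\frac{qz_w(1+az_w)}{1+bz_w^2}+o(1).
$$

The last fraction is less than one for $z_w>1$, because

$$
1+bz^2-qz(1+az)=(z-1)(az-1).
$$

Furthermore, $n_{w+1}/n_w=b(k-w)/(w+1)$, which equals $1/y_*+o(1)$ at $w_*=kby_*/(1+by_*)$. Thus $G_{w+1}^2/G_w^2$ is close to $y_*^2$ when $|w-w_*|/k$ is small.

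Since $y_*>1$ and $y_*^2+y_*^{-2}>2$, we can choose $\delta>0$ and $\theta<1$ with the following properties. For large $k$, in the range $|w-w_*|\le2\delta k$:

- the sequence $G_w^2$ is convex, and its successive ratios lie in $[1+c,C]$;
- $\mu'(w)\le\theta\mu(w)$.

Let $W$ be the set of integers with $|w-w_*|\le\delta k$, and let $w_+$ be its largest element. Extend $G_w^2$ linearly from both ends of $W$, and let $H(w)$ be the positive part of the result. Then $H$ is nondecreasing and convex.

To the left of $W$, the function $H$ vanishes after a bounded number of steps, so $H(w)\le G_w^2$ there by convexity. To the right of $W$, we have $H(w)\le CkG_{w_+}^2$ for $w\le k$. By Eq. (14), the weights outside $W$ contribute $o(T/d)$ to both $\mathrm E_\nu H$ and $\mathrm E_\nu G_w^2$, uniformly over laws $\nu\preceq\mu$ on $\{0,\dots,k\}$.

For every such law with $\nu\preceq\mu'$, it follows that

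$$
\mathrm E_\nu G_w^2\le\mathrm E_{\mu'}H+o(T/d)
=\sum_{w\in W}\mu'(w)G_w^2+o(T/d)\le(\theta+o(1))\frac Td .
$$

For large $k$, this is strictly less than $T/d=\mathrm E_\mu G_w^2$. Lemma 1 now gives Eq. (16), with equality only for products of $g$ maximally entangled pairs and single-party states.

By convexity, Eq. (16) extends to mixtures of $g$-link states. Since $\sum_j{\rm tr}\,\Pi_j=d$, the superoperator $\mathcal G$ is a certificate of value $T$, and the paired SIC POM attains this value. Any minimizer must attain equality in Eq. (4). Strict convexity of $\|\mathcal G\omega\|_2^2$ then forces its outcomes to have the stated form. This proves Theorem 1. ∎

The argument does not give an explicit $k_0$, but small cases can be checked directly. For eight qubits and two links,

$$
(G_w)=(1,\ 6,\ 21,\ 54,\ 123.26\ldots,\ 226.8,\ 340.2,\ 486,\ 729).
$$

The squares are increasing and convex, so the paired SIC POM is optimal. It has $T\approx2.41\times10^7$. The corresponding values are $10^8$ for the product SIC POM, $5.78\times10^7$ when the two links are spent on SIC POMs of fixed pairs, and $1.68\times10^7$ for the joint SIC POM.

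### C. Mean trace distance

Equation (13) gives $d\|\mathcal G\|/T\le k^C(2/3)^k$. The lower bound of Theorem 2 therefore follows from Lemma 3 and the certificate just found.

For the upper bound, consider an arbitrary sequence of true states. Let $\mathbf I$ be the identity superoperator and $\mathcal I=|1\rangle\!\rangle\langle\!\langle1|$. A local SIC POM has frame superoperator $(\mathbf I+\mathcal I)/(q+1)$. That of a randomized Bell measurement has eigenvalues $1,0,1/b$ on the weights $0,1,2$, and so is at most $\mathbf I/b+(1-1/b)\mathcal I/q^2$.

Expand the tensor product of these bounds for each pairing. Every product of factors $\mathbf I$ and $\mathcal I$, evaluated on $\rho$, is the purity of a reduced state and is at most one. Hence

$$
\sum_jp_j\,{\rm tr}(\rho\omega_j)=\langle\!\langle\rho|\mathcal F|\rho\rangle\!\rangle
\le\Bigl(\frac2{q+1}\Bigr)^s\Bigl(\frac2{q^2}\Bigr)^g\le2^{-k/2}.
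$$

Call an outcome *heavy* if ${\rm tr}(\rho\omega_j)>0.73^k$. By Markov's inequality, heavy outcomes have total probability $o(1)$. Write

$$
d\sqrt{N/T}\,(\hat\rho-\rho)=\frac d{\sqrt{NT}}\sum_{i=1}^N(\Theta_{j_i}-\rho)=X+X',
$$

where $X'$ is the centered contribution of the heavy outcomes and $X$ is that of the others. Since $\|\Theta_j\|_2^2=T/d$, we have $\mathrm E\,\tau X'^2=o(1)$ and $\mathrm E\,\tau X^2\le1$. The covariance of $X$ is at most

$$
\frac{d^2}T\,0.73^k\sum_j{\rm tr}(\Pi_j)|\Theta_j\rangle\!\rangle\langle\!\langle\Theta_j|
=\frac{d^2}T\,0.73^k\,\mathcal G .
$$

By Eq. (13), its norm is at most $k^C(0.73\cdot4/3)^k=o(1)$. Lemma 2 thus applies to the Gaussian matrix $Z$ with the same covariance as $X$.

To compare $X$ with $Z$, replace the $N$ summands of $X$ one at a time by Gaussian matrices with the same covariance, as in Lindeberg's method [19]. Each summand $Y$ satisfies $\|Y\|_2\le2\sqrt{d/N}$, so both it and its replacement have $\mathrm E\|Y\|_2^3\le C(d/N)^{3/2}$. The third derivative of $\tau(t-\mathrm iX)^{-1}$ in a direction $Y$ has modulus at most $6t^{-4}\|Y\|_2^3/d$. The expectation of this function therefore changes in total by $O(t^{-4}\sqrt{d/N})=o(1)$.

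Equation (5) does not require Gaussianity, so dominated convergence gives

$$
\mathrm E\,\tau|X|=\mathrm E\,\tau|Z|+o(1)\le\frac8{3\pi}+o(1).
$$

Since $\mathcal E_{\rm tr}=\frac12\sqrt{T/N}\,\mathrm E\,\tau|X+X'|$, Theorem 2 follows. ∎

## V. Imperfect devices

Entangling measurements are noisy in practice. In this section we determine the optimal exponential rate for any fixed collection of them, and we decide when they improve on the product SIC POM.

### A. The optimal rate

A *device* $D$ is a POM on $l_D$ parties with a cost $c_D\ge0$. From its frame superoperator we form the polynomial

$$
A_D(z)=\sum_{j=0}^{l_D}A_{Dj}z^j,\qquad A_{Dj}={\rm Tr}(\mathcal P_j\mathcal F_D).
$$

Let $\mathcal L$ be a finite set of devices that contains the local SIC POM at zero cost. The polynomial of that device is $1+az$.

An *$\mathcal L$-measurement* applies devices successively to disjoint groups of parties until all are measured. Each device may be preceded by local unitaries, and all choices may depend on earlier outcomes. The total cost on every branch is at most $\gamma k$, where $\gamma\ge0$ is fixed. Define

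$$
L(z)=\max_x\prod_DA_D(z)^{x_D},\qquad
B_{\mathcal L}=\sup_{y>0}\frac{(1+by)^2}{L(y^2)},\tag{17}
$$

where $x$ ranges over the polytope $x_D\ge0$, $\sum x_Dl_D=1$, $\sum x_Dc_D\le\gamma$.

**Theorem 3.** *For $k\ge2$, the minimum of ${\rm Tr}\,\mathcal F^{-1}$ over $\mathcal L$-measurements lies between $B_{\mathcal L}^k$ and $k^CB_{\mathcal L}^k$. If $k\to\infty$ and $N/B_{\mathcal L}^k\to\infty$, then adaptive schemes made of these measurements satisfy*

$$
\Bigl(\frac4{3\pi}-o(1)\Bigr)\sqrt{B_{\mathcal L}^k/N}\le\mathcal R_N\le k^C\sqrt{B_{\mathcal L}^k/N}.
$$

*Proof.* We have $A_D(1)\le q^{l_D}$, with equality for the SIC POM, so the fraction in Eq. (17) equals $q^3$ at $y=1$. For $y<1$ it is at most $(1+by)^2/(1+ay^2)\le q^3$. We may therefore restrict the supremum to $y\ge1$.

For the lower bounds, take $\mathcal G=\sum_wy^w\mathcal P_w$, which is a tensor product over the parties. For each outcome $\Pi$, the quantity $\|\mathcal G\Pi\|_2^2/{\rm tr}\,\Pi$ factorizes over the devices on its branch. The factors belonging to the outcomes of one device sum to $A_D(y^2)$. Dividing by these sums produces transition probabilities on the decision tree. Hence ${\rm Tr}(\mathcal G^2\mathcal F)$ is an average over branches of products $\prod A_D(y^2)$, each of which is at most $L(y^2)^k$.

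We thus obtain certificates with values arbitrarily close to $B_{\mathcal L}^k$. They satisfy $d\|\mathcal G\|/{\rm Tr}\,\mathcal G\le(q/b)^k$. Both lower bounds follow from Sec. II B and Lemma 3.

For the upper bounds, fix $w$ and put $U_w=\inf_zL(z)^kz^{-w}>0$. The function $k\sum_Dx_D\ln A_D(z)-w\ln z$ is linear in $x$ and convex in $\ln z$. By the minimax theorem, there is a feasible $x$ for which its infimum over $z$ equals $\ln U_w$.

Let $\nu_{Dj}=A_{Dj}z^j/A_D(z)$ at a minimizing $z$ for this $x$, with limits understood if $z=0$ or $\infty$. Then

$$
k\sum_{D,j}x_D\nu_{Dj}\,j=w,\qquad
k\sum_{D,j}x_D\nu_{Dj}\ln\frac{A_{Dj}}{\nu_{Dj}}=\ln U_w .
$$

Put $r_{Dj}=\lfloor kx_D\nu_{Dj}\rfloor$. Use $\sum_jr_{Dj}$ devices of type $D$, and SIC POMs on the boundedly many parties left over. This arrangement respects the budget. Because $j\le l_D$, the missing weight $w-\sum jr_{Dj}$ lies between zero and the number of leftover parties.

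In the product of the device polynomials, keep the terms in which $r_{Dj}$ devices of type $D$ contribute $z^j$ and the leftover parties supply the missing weight. Stirling's formula shows that the coefficient of $z^w$ is at least $k^{-C}U_w$.

Now choose $w\in\{0,\dots,k\}$ uniformly, permute the parties at random, apply independent local unitaries from a 2-design, and use the arrangement for $w$. The resulting $\mathcal F$ is a linear combination of the $\mathcal P_w$, with ${\rm Tr}(\mathcal P_w\mathcal F)\ge k^{-C}U_w$. Since $n_w^2z^w\le(1+b\sqrt z)^{2k}$ for every $z$,

$$
{\rm Tr}\,\mathcal F^{-1}\le k^C\sum_w n_w^2/U_w\le(k+1)k^CB_{\mathcal L}^k .
$$

The local unitaries do not change $\|\Theta_j\|_2$, and averaging over them replaces $\rho$ by $1/d$ in the sum in Eq. (2). Hence $N\mathcal E_{\rm M}(\rho)\le{\rm Tr}(\mathcal F^{-1})/d$ for every state. The inequality $\mathcal E_{\rm tr}\le\frac12\sqrt{d\,\mathcal E_{\rm M}}$ finishes the proof. ∎

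### B. When the product SIC POM remains optimal

**Corollary.** *Let $\gamma>0$ and $B_0=q(q^2+q-1)$. If*

$$
A_D\bigl((q+1)^2\bigr)\le B_0^{\,l_D}\qquad\text{for every }D\in\mathcal L,\tag{18}
$$

*then, for every $k$, the product SIC POM is exactly optimal for linear tomography among $\mathcal L$-measurements. Otherwise $B_{\mathcal L}<B_0$, and it is beaten by a factor exponential in $k$.*

*Proof.* The product SIC POM has ${\rm Tr}\,\mathcal F^{-1}=B_0^k$. The fraction in Eq. (17) is at most $(1+by)^2/(1+ay^2)$, whose unique maximum on $[0,\infty]$ is $B_0$, attained at $y=q+1$.

If Eq. (18) holds, the two functions agree at that point, and the certificate in the proof of Theorem 3 has value $B_0^k$. If it fails for some $D$, a small positive $x_D$ makes the fraction strictly smaller than $B_0$ there. Continuity then gives $B_{\mathcal L}<B_0$. ∎

As an example, consider a two-qubit Bell measurement with white noise. Its outcomes are $\lambda\psi_j+(1-\lambda)/4$, where the $\psi_j$ are the Bell states. Then $A_D(z)=1+3\lambda^2z^2$, and Eq. (18) reads $1+243\lambda^2\le100$. The device is thus useful precisely when

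$$
\lambda>\sqrt{11/27}\approx0.638 .
$$

For $1/3<\lambda\le\sqrt{11/27}$, its outcomes are entangled, yet no arrangement of such devices has a smaller average MSE than the product SIC POM.

## VI. Summary

We have extended the optimality of product SIC POMs to parties with a limited number of links. At every link density below $1/2$ and for sufficiently many parties, the paired SIC POM is exactly optimal for linear tomography. It is also asymptotically minimax in trace distance among all adaptive schemes, and its worst-case error obeys the random-matrix formula of Zhu and Englert. The function $B(\gamma)$ covers the whole range of exponential rates between product and joint measurements.

For arbitrary few-party devices, we determined the optimal efficiency up to a polynomial factor and gave an exact criterion for the optimality of the product SIC POM. An explicit value of $k_0$ in Theorem 1 and the leading constant in Theorem 3 remain open.
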